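\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Short Proofs for Coalition Formation\\ with Bounded Coalition Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents with symmetric, non-negative, additive valuations are to be divided into coalitions of at most $k\geq 3$ members. Levinger, Hazon, Simola and Azaria proved that their Match and Merge algorithm obtains at least $\frac{1}{k-1}$ of the optimal social welfare when all valuations are $0$ or $1$. Their analysis follows all $k-1$ rounds of the algorithm through a recurrence. We derive the same theorem from one covering lemma and one degree count. The proof shows that two rounds suffice, and that the second may be greedy. We also give short proofs of their two theorems for the weighted setting: the approximation ratio is $\frac1k$ for odd $k$ and $\frac1{k-1}$ for even $k$, and deciding whether the core is non-empty is strongly NP-hard for every $k\geq3$. Like the original, the hardness proof reduces from the metric three-dimensional stable roommates problem.
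\end{abstract}

\section{Introduction}

Consider a host who must seat her guests at tables with $k$ chairs each, where every guest would like to sit with many friends. She first seats as many disjoint pairs of friends as she can, one pair per table. She then goes around the room repeatedly, and each time adds to as many tables as possible one waiting guest who has a friend there. How good is the resulting seating? How many trips around the room does she need?

This is an additively separable hedonic game with bounded coalition size, and the host is running the Match and Merge (MnM) algorithm of Levinger, Hazon, Simola and Azaria~\cite{LHSA}. Valuations in their model are symmetric and non-negative. Their main result \cite[Theorem~3]{LHSA} concerns the unweighted setting, in which every valuation is $0$ or $1$. It states that for every $k\geq3$, MnM obtains at least $\frac1{k-1}$ of the optimal social welfare. Their proof uses a structural lemma and an auxiliary procedure, which builds a comparison matching for each round from an optimal partition. It then unrolls a recurrence over the rounds, sums a geometric series, and bounds $(\frac{k-2}{k-1})^{k-2}$ by differentiation.

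We prove the same theorem by looking only at the first two rounds. The endpoints of the friendships used in round two touch every friendship of every agent left alone in round one. Since no agent can have utility above $k-1$, the ratio follows by summing utilities. The auxiliary procedure, the recurrence and the analytic estimate are not needed.

We then turn to the weighted setting. An averaging argument gives the ratios $\frac1k$ for odd $k$ and $\frac1{k-1}$ for even $k$ \cite[Theorem~4]{LHSA}, without the edge-coloring theorem used originally. Finally, we shorten the other long proof in \cite{LHSA}, which shows that deciding whether the core of a weighted game is non-empty is strongly NP-hard for every $k\geq3$ \cite[Theorem~6]{LHSA}. We keep the outline of that reduction, and replace its auxiliary triangle by two plain vertices. Counting then takes the place of most of the case analysis.

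In short, all three theorems are due to Levinger et al., and our contribution is simpler proofs of them. We use none of their lemmas.

\section{Related Work}

Hedonic games go back to Dr\`eze and Greenberg~\cite{DG}, and additively separable preferences were studied by Bogomolnaia and Jackson~\cite{BJ}. The work closest to ours is that of Levinger et al.~\cite{LHSA}, whose analysis of MnM is the only one we know of. Under size constraints, Fioravantes et al.~\cite{FGM} study the parameterized complexity of maximizing social welfare, Bullinger et al.~\cite{BDEG} study deviations by single agents, and Pagano and Schlenga~\cite{PS} study Nash welfare. McKay and Manlove~\cite{MM} consider coalitions of size three with symmetric binary valuations, and approximate the best welfare of a stable outcome within a factor of two.

Growing groups from a maximum matching has been useful for other objectives too. Monnot and Toulouse~\cite{MT} use two maximum matchings to approximate the minimum $3$-path partition. Ma et al.~\cite{MHCLZ} grow stars from a maximum matching to approximate egalitarian and Nash welfare in fractional hedonic games. They observe that the remaining singletons are adjacent only to centers of stars, a property akin to our Lemma~\ref{lem:cover}.

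Our tools are classical. Lemma~\ref{lem:cover} adapts the fact that the endpoints of a maximal matching form a vertex cover (see~\cite{GJ}). Its proof uses an augmenting path~\cite{Berge} of length three, as does the proof of \cite[Lemma~1]{LHSA}. What shortens the analysis is charging the optimal welfare directly to this cover. Averaging over a random perfect matching is folklore. In the hardness proof, the source problem, the weights $2M-d(i,j)$, and the padding by $n+1$ cliques of dummies are taken from~\cite{LHSA}.

\section{Preliminaries}

A game $(G,k)$ consists of an integer $k\geq3$ and a simple undirected graph $G=(V,E)$ with positive edge weights $w$. The vertices are the agents. The game is \emph{unweighted} if every edge has weight $1$. A coalition $S$ is a non-empty set of agents, and it gives its member $v$ the utility
\[
W(v,S)=\sum_{x\in S:\,(v,x)\in E} w(v,x).
\]
A coalition is \emph{$k$-bounded} if it has at most $k$ members, and a partition of $V$ is \emph{$k$-bounded} if all its coalitions are. We write $u(v,P)$ for the utility of $v$ in her coalition in the partition $P$. We use two criteria:
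\begin{itemize}
\item The \emph{social welfare} of $P$ is $u(P)=\sum_{v\in V}u(v,P)$. Call an edge \emph{internal} to $P$ if its endpoints share a coalition. Then $u(P)$ is twice the total weight of the internal edges. In particular, merging coalitions never lowers it.
\item A $k$-bounded coalition $S$ \emph{blocks} $P$ if $W(v,S)>u(v,P)$ for all $v\in S$. The \emph{core} consists of the $k$-bounded partitions that no such coalition blocks.
\end{itemize}

\section{Efficiency}

\begin{definition}[MaxUtil problem]
The input is a game $(G,k)$, and the task is to maximize $u(P)$ over all $k$-bounded partitions $P$. An algorithm has \emph{approximation ratio} $\alpha$ if it always returns a $k$-bounded partition $P$ with $u(P)\geq\alpha\, u(Opt)$, where $Opt$ is an optimal one.
\end{definition}

\subsection{Approximation of the MaxUtil Problem}

Algorithm~\ref{alg:mnm} restates MnM in terms of coalitions. Its first graph, $G_1$, is $G$ itself. In the weighted setting $M_1$ is a matching of maximum weight, and the weights used in later rounds play no role in our analysis. After round $l$ no coalition has more than $l+1$ members, so the output is $k$-bounded. Each round takes polynomial time~\cite{Ed1,Ed2}.

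\begin{algorithm}[ht]
\caption{Match and Merge (MnM)~\cite{LHSA}}
\label{alg:mnm}
\DontPrintSemicolon
\KwIn{A game $(G,k)$.}
$P\leftarrow\{\{v\}: v\in V\}$\;
\For{$l\leftarrow 1$ \KwTo $k-1$}{
  $G_l\leftarrow$ the graph on the coalitions of $P$ that joins $C$ and $\{x\}$ whenever $|C|=l$ and $x$ has a neighbor in $C$\;
  $M_l\leftarrow$ a maximum matching of $G_l$\;
  merge every two coalitions of $P$ that are matched by $M_l$\;
}
\Return $P$\;
\end{algorithm}

\subsection{Approximation Ratio for Unweighted Setting}

Let $X$ be the set of agents matched by $M_1$. No edge has both endpoints outside $X$, since it could be added to $M_1$.

Round two takes place because $k\geq3$. Each of its merges joins a pair of $M_1$ with an agent outside $X$. For each such merge, choose one edge of $G$ between that agent and the pair, and call it the \emph{link} of the pair. Let $Y$ be the set of endpoints of the links. Thus $|X|=2|M_1|$ and $|Y|=2|M_2|$.

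\begin{lemma}\label{lem:cover}
Every edge of $G$ with an endpoint outside $X$ has an endpoint in $Y$.
\end{lemma}

\begin{proof}
Suppose that $(x,a)\in E$, $x\notin X$, and $x,a\notin Y$. Then $a\in X$, say $(a,b)\in M_1$. The coalitions $\{x\}$ and $\{a,b\}$ are adjacent in $G_2$, so $M_2$ matches at least one of them. It does not match $\{x\}$, as $x\notin Y$. Hence it matches $\{a,b\}$ to some $\{y\}$ with $y\notin X$ and $y\neq x$. Since $a\notin Y$, the link of this pair is $(b,y)$. Replacing $(a,b)$ by $(x,a)$ and $(b,y)$ now enlarges the maximum matching $M_1$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
For unweighted games and every $k\geq3$, MnM has approximation ratio $\frac1{k-1}$.
\end{theorem}

\begin{proof}
The edges of $M_1$ and the links are distinct, and all are internal to the output $P$. Therefore $u(P)\geq 2|M_1|+2|M_2|=|X|+|Y|$.

The utility $u(v,Opt)$ counts the edges at $v$ that are internal to $Opt$, and is at most $k-1$. The sum $\sum_{v\notin X}u(v,Opt)$ counts no edge twice. By Lemma~\ref{lem:cover}, every edge that it counts is also counted in $\sum_{v\in Y}u(v,Opt)$. Hence
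\[
u(Opt)\leq\sum_{v\in X}u(v,Opt)+\sum_{v\in Y}u(v,Opt)\leq(k-1)(|X|+|Y|)\leq(k-1)\,u(P).\qedhere
\]
\end{proof}

The proof ignores the later rounds, and it requires of $M_2$ only that no edge can be added to it. Thus one maximum matching followed by one greedy pass over the edges already achieves the ratio. For odd $k$ the second round cannot be dropped: on a clique with $k$ vertices, a maximum matching obtains only $\frac1k$ of the optimum.

\subsection{Approximation Ratio for Weighted Setting}

As in~\cite{LHSA}, only the first round is used here.

\begin{theorem}\label{thm:weighted}
For weighted games and every $k\geq3$, MnM has approximation ratio $\frac1k$ if $k$ is odd, and $\frac1{k-1}$ if $k$ is even.
\end{theorem}

\begin{proof}
Let $K$ be the even number in $\{k,k+1\}$. Pad each coalition of $Opt$ to size $K$ with new isolated vertices, and split it into pairs uniformly at random. The pairs that are edges of $G$ form a matching. By symmetry, it contains each edge internal to $Opt$ with probability $\frac1{K-1}$, so its expected weight is $\frac{u(Opt)}{2(K-1)}$. The weight of $M_1$ is at least this large. Since the edges of $M_1$ are internal to the output $P$, we get $u(P)\geq\frac{u(Opt)}{K-1}$.
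\end{proof}

\section{Stability}

We now consider the core of weighted games.

\begin{definition}[Core existence problem]
The input is a game $(G,k)$, and the question is whether its core is non-empty.
\end{definition}

\begin{definition}[\textsc{Metric-3DSR}]
The input is a set $A$ of $3n$ agents with a metric $d$. The cost of the triple $\{i,j,\ell\}$ to agent $i$ is $d(i,j)+d(i,\ell)$. A partition of $A$ into triples is \emph{stable} if no triple costs each of its members strictly less than her assigned triple. The question is whether a stable partition exists.
\end{definition}

We rely on the same external result as \cite[Section~5.1]{LHSA}, which is due to Deineko and Woeginger~\cite{DW}: \textsc{Metric-3DSR} is strongly NP-hard. That is, it is NP-hard even when the distances are integers bounded by a polynomial in $n$.

\begin{theorem}\label{thm:core}
For every fixed $k\geq3$, the Core existence problem for weighted games is strongly NP-hard.
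\end{theorem}

\begin{proof}
Given $(A,d)$, let $M=1+\max_{i,j}d(i,j)$. Join every two agents $i,j\in A$ by an edge of weight $2M-d(i,j)$. These weights lie in $(M,2M]$, and the utility of a triple is $4M$ minus its cost. Hence:
\begin{itemize}
\item[$(*)$] Among the subsets of $A$ that contain her, an agent strictly prefers every triple to every smaller set, and she ranks the triples as in $(A,d)$.
\end{itemize}

For $k=3$ this graph is the whole game. In a $3$-bounded partition, the number of agents outside triples is a multiple of three, and any three of them block. So a partition in the core consists of triples. By $(*)$, a partition into triples is in the core exactly when it is stable.

Now let $k\geq4$. Add a set $F$ of two \emph{fillers}, and call the $3n+2$ vertices of $A\cup F$ \emph{regular}. Add also $n+1$ disjoint \emph{cliques} $D_0,\dots,D_n$, each made of $k-3$ \emph{dummies}. Put $L=2kM$. Join every dummy to every regular vertex with weight $L$, and to every other dummy in her clique with weight $kL$. There are no further edges. The size of the game and its weights are polynomial in $n$.

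\begin{claim}\label{cl:pref}
A vertex compares two $k$-bounded coalitions containing her as follows.
\begin{enumerate}
\item A dummy prefers the one with more members of her own clique. If these numbers agree, she compares the numbers of regular vertices.
\item A regular vertex prefers the one with more dummies. If these numbers agree, a filler is indifferent, and an agent of $A$ compares the intersections with $A$.
\end{enumerate}
\end{claim}

Indeed, a vertex has at most $k-1$ partners, and we have $(k-1)L<kL$ and $(k-1)2M<L$. Every comparison below is an application of Claim~\ref{cl:pref} and $(*)$.

\paragraph{If $(A,d)$ has a stable partition, then the core is non-empty.}
Let $T_1,\dots,T_n$ be a stable partition, and let
\[
P=\{D_0\cup F,\ D_1\cup T_1,\ \dots,\ D_n\cup T_n\}.
\]
Suppose that $S$ blocks $P$. A dummy outside $D_0$ is with her whole clique and three regular vertices, so she cannot improve. Thus all dummies of $S$ lie in $D_0$. It follows that no filler improves, so $S\subseteq D_0\cup A$. No subset of $D_0$ blocks, so $S$ meets $A$. Each agent in $S\cap A$ has $k-3$ dummies in $P$, so she can improve only if $D_0\subseteq S$. Hence $|S\cap A|\leq3$, and every member of $S\cap A$ strictly prefers this set to her assigned triple. By $(*)$, the set is a triple that contradicts stability.

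\paragraph{If the core is non-empty, then $(A,d)$ has a stable partition.}
Let $P$ be in the core. Each clique lies within one coalition of $P$, since a clique that is split would block. So each clique shares its coalition with at most three regular vertices. Call it \emph{open} if there are at most two. The members of an open clique $D$ strictly prefer $D\cup T$ to their coalition, for every set $T$ of three regular vertices.

Suppose that two cliques share a coalition. It has room for at most two regular vertices, so both cliques are open. Moreover, at most $2+3(n-1)$ of the $3n+2$ regular vertices are with a dummy. Three of the others, together with one of the two cliques, block $P$, a contradiction. So the $n+1$ cliques lie in different coalitions. Since $3n+2<3(n+1)$, some clique $D$ is open.

Call an agent of $A$ \emph{settled} if her coalition consists of a clique and three agents of $A$. An unsettled agent has either no dummies, or exactly $k-3$ dummies and at most one partner from $A$. Hence any three unsettled agents, together with $D$, block $P$. The number of unsettled agents is a multiple of three, so it is zero.

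Thus $P$ divides $A$ into triples, each accompanied by $k-3$ dummies. These triples form a stable partition: if some triple $T$ were cheaper for all its members, then $D\cup T$ would block~$P$.
\end{proof}

\section{Conclusions and Future Work}

We have given short proofs of the approximation guarantees of MnM, and of the hardness of core existence in weighted games. In unweighted games, the guarantee of MnM is already secured by its first two rounds. The later rounds can raise the welfare, but not the worst-case ratio: as noted in~\cite{LHSA}, on a clique with $2k$ vertices MnM returns a perfect matching and obtains exactly $\frac1{k-1}$ of the optimum. To do better, an algorithm that starts from a maximum matching must therefore merge matched pairs or break them up. It would be interesting to know whether a covering argument can analyze such an algorithm.

\end{document}
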